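# How Often Must Processes Communicate in Parallel Search for Correlated Association Rules?

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel branch-and-bound search for the association rule of maximum chi-squared value relies on communication to balance its queues. We ask what speed-up remains when the processes may communicate only a few times, or never. We consider randomized algorithms that access the relation only through counting queries, are charged only for those queries, and are given a bound $N$ on the number of conjunctions that cannot be pruned. When the number of attributes and the number $P$ of processes are fixed powers of $N$, at most $N$ and $N^{1/3}$ respectively, we prove that $\Theta(\log\log P)$ rounds are necessary and sufficient for almost linear worst-case speed-up. Without communication, the best speed-up is then $P^{(1+o(1))\log\log\log P/\log\log P}$. With $2^{(\log N)^\alpha}$ processes, $2^{(\log N)^\beta}$ attributes and $R$ rounds, where $0<\alpha<1$, $0<\beta\le1$ and $R$ are fixed, it is $P^{1/j+o(1)}$ for the integer $j=\lceil\beta/((1-\alpha)R)\rceil$.

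## 1 Introduction

The size and shape of a branch-and-bound search become clear only as the search proceeds. Parallel implementations therefore redistribute work at run time. When synchronization is expensive, it is important to know how rarely this can be done.

### Correlated Association Rules

Morishita and Nakaya [8] studied the problem of finding a rule
$$(A_{i_1}=1)\wedge\dots\wedge(A_{i_k}=1)\Rightarrow Y$$
of maximum chi-squared value for a fixed conclusion $Y$. They derived a pruning bound from convexity, and they arranged the conjunctions in a *distributable search tree*, in which any process can take over any node without a shared list of visited nodes. In one of their implementations, every thread even holds its own copy of the relation.

Their processes still communicate, both to balance their queues and to announce the best value found. We ask how much of this communication is unavoidable.

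### Motivating Example

Call a conjunction *promising* if the pruning bound cannot exclude it even when the optimal value is known.

**Example 1.1** Suppose that there are $2^{20}$ attributes, and that the promising conjunctions are the single tests and the subsets of an unknown set $H$ of twenty tests. Start from the empty conjunction and deal its children out to the processes. One child has half of the subsets of $H$ in its subtree. Its owner visits about a quarter of all the promising conjunctions, however many processes there are. A single exchange of messages repairs this, since the processes can then share the subsets of $H$. ∎

In an arbitrary tree, such traps can be stacked, each hidden beneath the previous one. Among conjunctions, every subset of a promising conjunction is promising, so a deep trap leaves traces near the root. We determine how much these traces help.

### Related Work

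Karp and Zhang [7] showed that $P$ processes can search a tree with $N$ relevant nodes and height $h$ in time $O(N/P+h)$, with messages allowed at every step. Pietracaprina et al. [9] review later results in that setting. Wu and Kung [11] bounded the number of nodes that must move between processes. These results treat general trees and do not exploit closure under subsets. Fraigniaud, Korman and Rodeh [4] determined the speed-up of searchers that never communicate. They search a known ordered list, where the loss is only a constant factor.

The closest work in data mining is that of Geerts, Goethals and Van den Bussche [5]. They use the Kruskal–Katona theorem to bound the number of long candidates that given short patterns can generate, so that database passes can be merged. Our algorithms use an elementary form of this counting idea. In a database pass the candidates are fixed beforehand, whereas our processes search adaptively between exchanges.

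We also borrow budgets on subtrees from Avis and Jordan [2], and the distinction between heavy and light objects from subgraph algorithms such as [1]. Random layers that must be uncovered in turn go back to the lower bounds of Karp, Upfal and Wigderson [6], whose processors make one query per round. The inclusion–exclusion conditions on supports are those of Calders and Goethals [3]. We know of no earlier determination of the trade-off between rounds and speed-up for searching conjunctions.

### Overview

Section 2 defines the model. Time is the number of counting queries, a bound $N$ on the number of promising conjunctions is given, and there are at most $N$ attributes.

Section 3 presents two algorithms. For $P\le N^{1/3}$, the first achieves linear speed-up, up to a factor polylogarithmic in $N$, in $\lceil\log\log P\rceil+1$ rounds with short messages. The second works with fewer rounds, including a single round. Both replace the single search tree with many overlapping trees.

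Section 4 proves a lower bound for every algorithm in the model. Theorem 4.2 combines the bounds into the results stated in the abstract.

## 2 Preliminaries

### Conjunctions and the Pruning Bound

There are $d$ Boolean conditional attributes. As in the experiments of [8], the tests are $(A_i=1)$. We identify a conjunction with a set $S\subseteq\{1,\dots,d\}$ and call $|S|$ its *length*. An *extension* of $S$ is a set $S\cup\{a\}$ with $a\notin S$.

The relation has $n$ records, of which $m$ satisfy $Y$ and are called *positive*, where $0<m<n$. The *counts* of $S$ are the number $x$ of records that meet $S$ and the number $y$ of positive records among them. The chi-squared value of $S$ is
$$\chi^2(x,y)=\frac{n(ny-mx)^2}{m(n-m)\,x(n-x)},$$
taken to be zero when $x\in\{0,n\}$. Put
$$u(S)=\max\{\chi^2(y,y),\ \chi^2(x-y,0)\}.$$
By Theorem 3.2 of [8], neither $S$ nor any superset of $S$ has chi-squared value greater than $u(S)$.

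Let $\tau$ be the maximum chi-squared value of a conjunction. We call $S$ *promising* if $u(S)\ge\tau$. Let $N$ be an integer upper bound on the number of promising conjunctions, and put $h=\lfloor\log N\rfloor$. Logarithms written $\log$ have base two.

**Proposition 2.1** Every optimal conjunction is promising. Every subset of a promising conjunction is promising, and hence promising conjunctions have length at most $h$.

**Proof:** The first claim follows from the bound. The functions
$$\chi^2(y,y)=\frac{n(n-m)y}{m(n-y)},\qquad \chi^2(z,0)=\frac{nmz}{(n-m)(n-z)}$$
are increasing, so deleting a test cannot decrease $u$. Thus a promising $S$ satisfies $2^{|S|}\le N$. ∎

### Rounds and Speed-up

A process *expands* a conjunction by asking for the counts of all its extensions. This is the information supplied by one scan of the records that meet it. Any conjunction may be expanded at any time, and there is no other access to the relation. A conjunction is *known* to a process that has its counts. One expansion suffices to learn the counts of any conjunction, so the model also covers the replacements, deletions and arbitrary initial conjunctions of [8].

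The $P$ processes are given $n,m,d$ and $N$, but not $\tau$. They work in $R$ *rounds*, as in the bulk-synchronous model [10]. Within a round, each process expands conjunctions adaptively and receives no messages. Between rounds, arbitrary messages may be exchanged. After the last round, the answer is chosen from the reports of the processes. Thus $R=1$ means that there is no communication during the search.

The *time* of a round is the largest number of expansions made by one process in it, and the time of an algorithm is the sum over its rounds. Other computation is not charged.

Let $T$ be the least worst-case time in which a randomized algorithm finds an optimal conjunction with probability at least $2/3$, on every relation with $d$ conditional attributes and at most $N$ promising conjunctions. We call $N/T$ the *best speed-up*. The baseline $N$ is natural, because the pruning rule of [8] never discards a promising conjunction, while a sequential search in decreasing order of $u$ needs to expand no others.

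Throughout, $N$ is sufficiently large, $2\le d\le N$, and $R\le\log N$.

## 3 Parallel Branch-and-Bound Search in Few Rounds

### Block Trees

List the tests of $S$ in increasing order. A *block* of $S$ is a nonempty set of consecutive entries of this list.

Let $B$ be a conjunction with $1\le|B|\le s\le h$. The nodes of the *block tree* $\mathcal T_s(B)$ are the conjunctions of length at most $s$ that have $B$ as a block. Its root is $B$. The parent of any other node $S$ is obtained by deleting the largest test of $S\setminus B$. Expanding a node makes its children known, and the parent of a promising node is promising.

**Example 3.1** The set $\{4,7\}$ is a block of $\{2,4,7,9\}$, but $\{2,7\}$ is not. In $\mathcal T_4(\{4,7\})$ we have the path
$$\{4,7\}\to\{2,4,7\}\to\{2,4,7,9\}.$$
The last node belongs to ten block trees, and so can be reached from ten roots. ∎

Fix an integer $\sigma$ with $2\le\sigma\le N$, which is roughly the intended speed-up, and put $c=\lceil N/\sigma\rceil$. Let $w_s(B)$ be the number of promising nodes of $\mathcal T_s(B)$. For a given $s$, call $B$ *heavy* if $w_s(B)>c$, and *light* otherwise.

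**Proposition 3.1** We have $\sum_B w_s(B)\le h^2N$, so at most $h^2\sigma$ conjunctions are heavy. Every $B$ with $|B|\ge\log\sigma$ is light.

**Proof:** A promising conjunction has at most $h^2$ blocks, which proves the first claim. As $S$ ranges over the promising supersets of $B$ and $B'$ over the subsets of $B$, the sets $(S\setminus B)\cup B'$ are distinct and promising. Hence $2^{|B|}w_s(B)\le N$. ∎

### Best-First Sweeps

Let $\mathcal K$ be a family of nonempty conjunctions of length at most $s$. A *sweep* of $\mathcal K$ with length limit $s$ is performed by one process as follows.

1. Draw each member of $\mathcal K$ independently with probability $1/\sigma$. Obtain its counts if it is not known, and insert it into a priority queue as the root of its own block tree.
2. Repeatedly remove a node with the largest bound $u$. If its tree has already received $c$ visits, discard it. Otherwise *visit* it, that is, expand it and insert its children in that tree. Stop after $4h^2c$ visits or when the queue is empty.

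We say that $B$ is *served* if it is drawn and $\min\{c,w_s(B)\}$ promising nodes of its tree are visited. In particular, serving a light root visits every promising node of its tree.

**Proposition 3.2** Given any $t\le\sigma$ members of $\mathcal K$, a sweep serves at least one of them with probability at least $t/(4\sigma)$.

**Proof:** Let $Z$ be the sum of $\min\{c,w_s(B)\}$ over the drawn roots. Promising nodes have strictly larger bounds than all other nodes, and they have promising parents. So all visits to promising nodes come first, and there are at most $Z$ of them. Consequently every drawn root is served if $Z\le4h^2c$.

At least one of the given members is drawn with probability at least $t/\sigma-\binom t2/\sigma^2\ge t/(2\sigma)$. Order these members, and condition on which of them is the first to be drawn. Every other member of $\mathcal K$ is still drawn with probability at most $1/\sigma$. The conditional expectation of $Z$ is therefore at most $c+h^2N/\sigma\le2h^2c$. By Markov's inequality, $Z\le4h^2c$ with conditional probability at least $1/2$. ∎

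A sweep needs neither $\tau$ nor the best value found by other processes.

### Almost Linear Speed-up with Short Messages

If a conjunction is missed although all its short blocks were served, then all those blocks are heavy. There are few heavy blocks, so we can afford to combine them into longer roots.

**Theorem 3.1** Let $g\ge2$ be an integer such that $(4h^2P)^g\le N$ and $g^{R-1}\ge\log P$. An optimal conjunction can be found with probability at least $1-1/N$ in $R$ rounds and time $O(Rh^3N/P)$. At each exchange, a process broadcasts at most $4h^2$ conjunctions, each of length at most $h$.

**Proof:** If $P<48\ln N$, sequential search suffices. Otherwise put $\sigma=\lfloor P/(24\ln N)\rfloor$. Since $P^2\le N$, we have $c\ge\sigma$.

Let $\mathcal K_1$ consist of the single tests. In round $i$, each process sweeps $\mathcal K_i$ with limit $h$, except that it skips the round if it draws more than $6c$ roots. It then broadcasts the roots whose trees received $c$ visits. There are at most $4h^2$ of these. Let $\mathcal K_{i+1}$ consist of the conjunctions of length at most $h$ that are unions of $g$ roots broadcast in round $i$, with repetition allowed. Then $|\mathcal K_i|\le N$ for every $i$, and a round takes time at most $6c+4h^2c=O(h^3N/P)$.

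The expected number of drawn roots is at most $c$. By the Chernoff bound, a process skips a round with probability at most $2^{-6c}\le1/(8\sigma)$. By Proposition 3.2, it therefore serves any given member of $\mathcal K_i$ with probability at least $1/(8\sigma)$. All processes fail to serve that member with probability at most $e^{-P/(8\sigma)}\le N^{-3}$. Hence, with probability at least $1-1/N$, every member of every $\mathcal K_i$ is served in round $i$. Assume that this happens.

Suppose that a nonempty promising $S$ is never visited. We claim that every block of $S$ of length at most $g^{i-1}$ belongs to $\mathcal K_i$ and is heavy, for $i=1,\dots,R$. Membership implies heaviness, because serving a light block would visit $S$. Membership is clear for $i=1$. If the claim holds for $i$, all these blocks are broadcast in round $i$. Every block of length at most $g^i$ is a union of $g$ of them, which gives the claim for $i+1$.

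If $|S|\le g^{R-1}$, then $S$ itself is a served root and is visited. Otherwise $S$ has a heavy block of length $g^{R-1}\ge\log\sigma$, contrary to Proposition 3.1. So every nonempty promising conjunction is visited, and it suffices for each process to report the best conjunction it knows. ∎

### Reaching Longer Conjunctions without Communication

The preceding algorithm combines blocks found by different processes. An isolated process cannot do this. It can instead use the fact that a heavy block occurs together with many light blocks, any one of which leads to it.

Assume that the process has expanded the empty conjunction, so that all single tests are known. A *full sweep* with limit $s$ is a sweep of all the nonempty conjunctions of length at most $s$ known to the process when the sweep begins. In addition, each visit expands every block of the visited node. A full sweep makes at most $4h^4c$ expansions. A *stage* consists of two successive full sweeps with the same limit, each using fresh random choices.

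**Proposition 3.3** Let $g\ge2$ be an integer with $(2h^2\sigma)^{g+1}\le N$, and let $r,s$ be integers with $1\le r\le s\le\min\{gr,h\}$. Suppose that each promising conjunction of length at most $r$ is known to a process with probability at least $\pi$. After a stage with limit $s$, each promising conjunction of length at most $s$ is known to it with probability at least $\pi/(16\sigma)$.

No independence is assumed among the events in the hypothesis.

**Proof:** We first show that each heavy $A$ is known and expanded after the first sweep with probability at least $\pi/4$.

Let $\mathcal A$ be the family of all blocks of length at most $r$ of the promising nodes of $\mathcal T_s(A)$. Its members are promising. Each of these nodes is a union of $g$ members of $\mathcal A$, with repetition allowed. Therefore
$$|\mathcal A|^g\ge w_s(A)>c\ge(2h^2\sigma)^g.$$
By Proposition 3.1, $\mathcal A$ has at least $\sigma$ light members. Fix exactly $\sigma$ of them, and let $t$ be the number of these that are known before the stage. Then $\mathbb E[t]\ge\pi\sigma$.

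Apply Proposition 3.2 conditionally on the past. The first sweep serves one of the fixed members with probability at least $\mathbb E[t]/(4\sigma)\ge\pi/4$. That member is a light block of some promising node of $\mathcal T_s(A)$, so this node is visited and all its blocks are expanded. One of them is $A$. Moreover $A$ is known, because it is a single test or an extension of another of these blocks.

Now let $S$ be promising, with $1\le|S|\le s$. If $S$ is heavy, we are done. Otherwise let $B$ be the shortest nonempty light prefix of the sorted list of $S$. Either $B$ is a single test or it is an extension of a heavy prefix. In both cases $B$ is known after the first sweep with probability at least $\pi/4$. Given this, the second sweep serves $B$ with probability at least $1/(4\sigma)$, and then it visits $S$. ∎

### Dividing the Stages among Rounds

**Theorem 3.2** Let $\sigma,g\ge2$ and $D\ge1$ be integers, and put $j=\lceil D/R\rceil$. Suppose that
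$$(2h^2\sigma)^{g+1}\le N,\qquad g^D\ge(1+1/g)\log(d+1),\qquad P\ge3(16\sigma)^j\ln N.$$
Then an optimal conjunction can be found with probability at least $1-1/N$ in $R$ rounds and time $18Dh^4N/\sigma$.

**Proof:** Put $r=1+\lfloor\log c/\log(d+1)\rfloor$. Each process begins by expanding all conjunctions of length less than $r$. There are at most $(d+1)^{r-1}\le c$ of them, and afterwards all conjunctions of length at most $r$ are known.

Put $s_i=\min\{g^ir,h\}$. The first hypothesis gives $c\ge N^{g/(g+1)}$, so the second gives
$$g^Dr\ge(1+1/g)\log c\ge\log N.$$
Hence $s_D=h$. Each process performs stages with limits $s_1,\dots,s_D$, at most $j$ of them in each round. At each exchange, the processes pool their counts.

Suppose that a round begins with all promising conjunctions up to the current limit known to every process. By repeated use of Proposition 3.3, a given promising conjunction within the last limit of the round becomes known to a given process with probability at least $(16\sigma)^{-j}$. The processes act independently within the round, so all of them miss it with probability at most $N^{-3}$. A union bound over conjunctions and rounds proves correctness.

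The time is at most $c+8Dh^4c\le18Dh^4N/\sigma$. ∎

## 4 Limits on the Speed-up

Theorem 3.2 obtains a speed-up of about $P^{1/j}$ when $j$ stages share a round. We now show that this loss is inherent. Write $\ell=\log N$.

**Theorem 4.1** Let $g\ge2$ and $D\ge1$ be integers such that $g^{D-1}\le(\log d)/(3\log\ell)$, and put $j=\lceil D/R\rceil$. The best speed-up with $P$ processes and $R$ rounds is at most
$$8\ell^3N^{2/g}P^{1/j}.$$
This holds even for relations with at most $2N^{2D+1}$ records.

The proof occupies the next three subsections.

### Nested Sets of Attributes

Put $M=N/\ell$ and
$$r_i=g^i\left\lceil\frac{2\ell}{\log d}\right\rceil\qquad(0\le i<D).$$
Since $d\le N$, the hypothesis gives $r_i\le\ell/\log\ell$, $D\le1+\log\ell$ and $d\ge\ell^3$. In particular, $r_i^{r_i}\le N$ and $8^{r_i}\le M$.

Let $k_i$ be the largest integer with $\binom{k_i}{r_i}\le M$. Then $k_i\ge3r_i$. It follows that increasing $k_i$ by one multiplies this coefficient by at most $3/2$, and that $\binom{k_i}{t-1}\le\frac12\binom{k_i}{t}$ for $1\le t\le r_i$. Hence
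$$\binom{k_i}{r_i}\ge\frac M2,\qquad\sum_{t=0}^{r_i}\binom{k_i}{t}\le2M\qquad(0\le i<D).\tag{1}$$
Finally, put $r_{-1}=-1$ and $k_D=r_D=r_{D-1}+1$.

We have $d\ge k_0$, because $\binom d{r_0}\ge(d/r_0)^{r_0}\ge d^{r_0/2}\ge N$. For $i+1<D$ we have $k_i\ge k_{i+1}$, because $\binom{k_{i+1}}{r_i}\le\binom{k_{i+1}}{r_{i+1}}\le M$. Also $k_{D-1}\ge k_D$. We may therefore fix a set $H_0$ of $k_0$ tests and choose
$$H_0\supseteq H_1\supseteq\dots\supseteq H_D,$$
where $H_{i+1}$ is a uniformly random subset of $H_i$ of size $k_{i+1}$.

**Proposition 4.1** Put $p=2\ell^2N^{2/g-1}$. Let $0\le i<i'\le D$, and condition on $H_0,\dots,H_i$. Any fixed $S$ with $|S|\ge r_{i'-1}$ is contained in $H_{i'}$ with probability at most $p^{i'-i}$.

**Proof:** For $t+1<D$, the inequality $(k/r)^r\le\binom kr$ gives $k_{t+1}^{r_{t+1}}\le r_{t+1}^{r_{t+1}}M\le N^2$. Hence $\binom{k_{t+1}}{r_t}\le k_{t+1}^{r_t}\le N^{2/g}$. For $t+1=D$, this coefficient equals $r_D\le\ell$. By (1), in either case
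$$\binom{k_{t+1}}{r_t}\Big/\binom{k_t}{r_t}\le p.$$
The left side is the probability that a given $r_t$-element subset of $H_t$ lies in $H_{t+1}$. Apply this to a subset of $S$ for each $t=i,\dots,i'-1$. ∎

### A Relation Whose Counts Hide the Sets

For $0\le i\le D$, define the layer
$$\mathcal L_i=\{S\subseteq H_i : r_{i-1}<|S|\le r_i\},$$
and let $\mathcal L$ be the union of the layers. This family is closed under subsets, and $\mathcal L_D=\{H_D\}$. By (1), $|\mathcal L|\le2DM+1\le N$.

We need a relation in which the counts of short conjunctions do not disclose the deeper layers.

**Proposition 4.2** There is a relation with at most $2N^{2D+1}$ records that has the following properties.

1. The promising conjunctions are exactly the members of $\mathcal L$, and $H_D$ is the only optimal one.
2. A conjunction outside $\mathcal L$ has counts $(0,0)$.
3. The counts of a member of $\mathcal L$ are determined by its length and do not depend on the random choices. In particular, $n$ and $m$ are fixed.

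**Proof:** For $S\in\mathcal L_i$, put
$$\phi(S)=N^{2(D-i)}\,\bigl|\{Q\in\mathcal L_i:Q\supseteq S\}\bigr|,$$
and put $\phi(S)=0$ outside $\mathcal L$. On $\mathcal L$, this is a positive integer determined by $|S|$, and $\phi(H_D)=1$. Let $\psi$ agree with $\phi$, except that $\psi(H_D)=0$.

For every set $Q$ of tests, create
$$\mu(Q)=\sum_{S\supseteq Q}(-1)^{|S\setminus Q|}\phi(S)$$
positive records that meet exactly the tests in $Q$. We must check that $\mu(Q)\ge0$. It is zero outside $\mathcal L$. For $Q\in\mathcal L_i$, the terms with $S\in\mathcal L_i$ sum to
$$N^{2(D-i)}\sum_{\substack{Q'\in\mathcal L_i\\Q'\supseteq Q}}\ \sum_{Q\subseteq S\subseteq Q'}(-1)^{|S\setminus Q|}=N^{2(D-i)}.$$
Any other nonzero terms come from deeper layers. There are at most $N$ of them, each of absolute value at most $N^{2(D-i)-1}$. Thus $\mu(Q)\ge0$.

Create the negative records in the same way from $\psi$. The same estimate applies for $i<D$, and the multiplicity of $H_D$ is zero.

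By inclusion–exclusion, $S$ is met by $\phi(S)$ positive and $\psi(S)$ negative records. This gives properties 2 and 3, and $n=2m=2\phi(\emptyset)\le2N^{2D+1}$. Every $S\ne H_D$ has $x=2y$, so its chi-squared value is zero. The value of $H_D$ is $\tau=\chi^2(1,1)>0$. Finally, $u(S)\ge\chi^2(1,1)$ on $\mathcal L$, and $u(S)=0$ elsewhere. ∎

### Progress within One Round

**Proof of Theorem 4.1:** Consider an algorithm that runs in time
$$T\le\frac{N^{1-2/g}}{8\ell^3P^{1/j}},$$
so that $2Tp\le1/(2\ell P^{1/j})$. We show that it succeeds with probability less than $2/3$ on the random relation above. By fixing its random choices, we may assume that it is deterministic. We may also assume that it respects its time bound whatever answers it receives.

An expansion of $S$ has *type* $i$ if $r_{i-1}\le|S|<r_i$. It is a *hit* if also $S\subseteq H_i$. By Proposition 4.2, the answer to an expansion of type $i$ is determined by $H_i$, and it consists of zeros unless the expansion is a hit. Expansions with $|S|\ge r_D$ always return zeros.

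The *$i$-truncated run* is the execution of the whole algorithm in which every expansion of type greater than $i$ is answered with zeros. It is determined by $H_0,\dots,H_i$.

Fix a round $t$ and a process $q$. For $i<i'$, let $E(i,i')$ be the event that, in round $t$ of the $i$-truncated run, $q$ expands some $S$ of type $i'$ with $S\subseteq H_{i'}$. This event is determined by $H_0,\dots,H_{i'}$. By Proposition 4.1, and since $T$ is an integer,
$$\Pr[E(i,i')\mid H_0,\dots,H_i]\le Tp^{i'-i}\le(Tp)^{i'-i}.\tag{2}$$

Call the real run *fast* if some round $t$ contains a hit of type greater than $t(j-1)$. In a fast run, take the first such round $t$ and a process $q$ that makes such a hit. Put $i_0=(t-1)(j-1)$. All hits in earlier rounds have type at most $i_0$.

Let $i_{b+1}$ be the type of the first hit of $q$ in round $t$ whose type exceeds $i_b$, for as long as one exists. This gives a sequence
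$$i_0<i_1<\dots<i_v,\qquad i_v-i_0\ge j.$$
For each $b<v$, the $i_b$-truncated run agrees with the real run before round $t$. During round $t$, process $q$ receives no messages. It therefore makes the same expansions in both runs, up to and including its first hit of type greater than $i_b$. Hence all the events $E(i_b,i_{b+1})$ occur.

For fixed $t$ and $q$, and a fixed sequence with $i_v-i_0=e$, successive conditioning in (2) bounds the probability of all these events by $(Tp)^e$. There are at most $2^{e-1}$ such sequences. Since $2Tp\le1/2$ and $R\le\ell$, the run is fast with probability at most
$$RP\sum_{e\ge j}2^{e-1}(Tp)^e\le RP(2Tp)^j\le\frac{R}{2\ell}\le\frac12.$$

Since $R(j-1)<D$, a run that is not fast has no hit of type $D$. Its answer is that of the $(D-1)$-truncated run. The latter answer equals $H_D$ with probability at most $1/\binom{k_{D-1}}{r_D}\le2/M$, by (1) and $k_{D-1}\ge3r_{D-1}$. The probability of success is thus at most $1/2+2/M<2/3$. ∎

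### Speed-up

**Theorem 4.2** The following statements hold as $N\to\infty$.

**(a)** Fix $R\ge1$, $0<\alpha<1$ and $0<\beta\le1$. For $P=\lfloor2^{\ell^\alpha}\rfloor$ and $d=\lfloor2^{\ell^\beta}\rfloor$, the best speed-up is
$$P^{1/j+o(1)},\qquad\text{where } j=\left\lceil\frac{\beta}{(1-\alpha)R}\right\rceil.$$

**(b)** Fix $\gamma>0$ and $0<\delta\le1$, and let $P=\lfloor N^\gamma\rfloor$ and $d=\lfloor N^\delta\rfloor$. If $\lambda=(\log\log N)/R$ tends to infinity, the best speed-up is
$$P^{(1+o(1))(\log\lambda)/\lambda}.$$

**(c)** If $2\le P\le N^{1/3}$ and $R=\lceil\log\log P\rceil+1$, the best speed-up is $\Omega(P/\log^4N)$.

**Proof:** Fix $0<\varepsilon<1$. In both applications of Theorem 3.2, we take $D=jR$ and $\sigma=\lfloor P^{(1-\varepsilon)/j}\rfloor$, and we let $g$ be the largest integer with $(2h^2\sigma)^{g+1}\le N$. In both we will have $D=O(\log\ell)$. Then $16^j=\ell^{O(1)}$, so the hypothesis on $P$ holds, and the resulting speed-up is $P^{(1-\varepsilon-o(1))/j}$. Only the hypothesis on $g^D$ remains to be checked.

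(a) Here $g\sim j\ell^{1-\alpha}/(1-\varepsilon)$ and $(1-\alpha)D\ge\beta$. Hence $g^D\ge(1-o(1))\ell^\beta/(1-\varepsilon)$, while $(1+1/g)\log(d+1)\sim\ell^\beta$. So Theorem 3.2 applies.

For the converse, use Theorem 4.1 with $D=(j-1)R+1$ and $g=\lceil\ell^{1-\alpha}\log\ell\rceil$. Its hypothesis holds because $(1-\alpha)(D-1)<\beta$. We have $\lceil D/R\rceil=j$ and $8\ell^3N^{2/g}=P^{o(1)}$. Letting $\varepsilon$ tend to zero proves (a).

(b) For the algorithm, take $j=\lceil(1+\varepsilon)\lambda/\log\lambda\rceil$. Then $g=\Theta(j)$, so $\log g\sim\log\lambda$ and $g^D=\ell^{1+\varepsilon+o(1)}$. So Theorem 3.2 applies.

For the converse, take $j=\lfloor(1-\varepsilon)\lambda/\log\lambda\rfloor$, $D=jR$ and $g=\lceil\lambda\rceil$. Then $g^D=\ell^{1-\varepsilon+o(1)}$, so Theorem 4.1 applies. Also $8\ell^3N^{2/g}=P^{O(1/\lambda)}=P^{o(1/j)}$. Letting $\varepsilon$ tend to zero proves (b).

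(c) Apply Theorem 3.1 with $g=2$. ∎

For $\gamma\le1/3$, parts (b) and (c) show that order $\log\log P$ rounds give almost linear speed-up, whereas $o(\log\log P)$ rounds give only $P^{o(1)}$. Taking $R=1$ in (b) gives the speed-up without communication stated in the abstract.

Table 1 illustrates part (a). In its first row, processes that never communicate achieve a speed-up of about $\sqrt P$ and no more, while a single exchange raises it to about $P$. In its third row, the second exchange leaves the exponent unchanged and the third doubles it.

| | $R=1$ | $R=2$ | $R=3$ | $R=4$ | $R=5$ |
|---|---|---|---|---|---|
| $0<\alpha\le1/2$ | $1/2$ | $1$ | $1$ | $1$ | $1$ |
| $1/2<\alpha\le2/3$ | $1/3$ | $1/2$ | $1$ | $1$ | $1$ |
| $2/3<\alpha\le3/4$ | $1/4$ | $1/2$ | $1/2$ | $1$ | $1$ |
| $3/4<\alpha\le4/5$ | $1/5$ | $1/3$ | $1/2$ | $1/2$ | $1$ |

Table 1: Exponent of $P$ in the Best Speed-up when $\beta=1$

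## 5 Conclusion

In the ranges of Theorem 4.2, we have determined how the worst-case speed-up of the search for an optimal correlated association rule depends on the number of rounds. The algorithms use only a valid pruning bound that does not increase when tests are added. They therefore also apply to negated tests, to other criteria with such a bound, and to the enumeration of frequent itemsets.

The results are asymptotic and concern counting queries. The lower bound does not cover methods that inspect individual records, and the upper bounds do not charge for bookkeeping. It remains open whether deterministic algorithms attain the same trade-off, and whether $O(\log\log P)$ rounds allow time $O(N/P)$ without logarithmic factors.
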